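# The Price of Approximate Interpolation under the Restricted Secant Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

ALI-G is a stochastic Polyak method with a maximal learning-rate. Berrada, Zisserman and Kumar proved that it converges on non-negative $\beta$-smooth losses that each satisfy the Restricted Secant Inequality with constant $\alpha$, provided that interpolation is exact and $\kappa=\beta/\alpha<4$. They asked what happens when the losses at the solution are only bounded by a tolerance $\varepsilon$.

We show that, for every $\kappa$, suitably tuned ALI-G converges exponentially fast to an error of $O(\kappa^3\varepsilon)$. For large $\kappa$ and in high dimension, we prove that this is optimal: any randomized algorithm that evaluates each sample at most once has worst-case error $\Omega(\kappa^3\varepsilon)$. In the same regime, the optimal error floor with $K\ge2$ evaluations per sample is $\Theta(\kappa\varepsilon+\kappa^2\varepsilon/K)$. The second evaluation thus gains a factor of order $\kappa$, while each further doubling gains at most a constant. Finally, the rate $\exp(-\Theta(T/\kappa^2))$ of ALI-G is also optimal in this regime among algorithms that evaluate each sample at most once, even when $\varepsilon=0$.

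## 1 Introduction

A model interpolates its training data when one parameter vector makes every loss vanish. In practice the losses become small without reaching zero. For this reason, Berrada et al. (2020) analyzed their algorithm ALI-G under an *interpolation tolerance*: every loss is at most $\varepsilon$ at the solution.

Their convex guarantees track $\varepsilon$ explicitly. Their non-convex guarantee, in which each loss satisfies the Restricted Secant Inequality (RSI), requires $\varepsilon=0$. They left the case $\varepsilon>0$ as an open question.

This case is different in kind. The RSI survives averaging when all losses have the same minimizer. Once the minimizers differ, the average can have spurious local minima, so the error caused by the tolerance cannot be removed by decaying the learning-rate. We determine the size of this error up to universal constants. It turns out to depend sharply on how often the algorithm may evaluate each sample.

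**Contributions.** Let $\kappa$ be the ratio of the smoothness constant to the RSI constant. Our lower bounds cover all randomized algorithms that observe loss values and gradients. They require $\kappa$ to exceed a universal constant and the dimension to be large enough.

- We answer the open question. With a suitable maximal learning-rate, ALI-G reaches an error of $O(\kappa^3\varepsilon)$, for every $\kappa$ and every order of the samples.
- We prove a matching lower bound for algorithms that evaluate each sample at most once. For $N$ samples, it holds in dimension $O(\kappa^2\log N)$.
- With $K\ge2$ evaluations per sample, we prove matching upper and lower bounds of order $\kappa\varepsilon+\kappa^2\varepsilon/K$ on the error floor.
- With one evaluation per sample, we prove that the $\kappa^2$ in the convergence rate of ALI-G is also necessary.

## 2 The Setting and the Algorithms

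### 2.1 Problem Setting

**Loss Functions.** We minimize $f=\frac1N\sum_{z=1}^N\ell_z$ over $\mathbb R^p$, and we write $f_\star$ for the minimum. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Definition 1.** The losses form an *$(\alpha,\beta,\varepsilon)$-problem* if:

1. each $\ell_z$ is non-negative and $\beta$-smooth;
2. each $\ell_z$ has a minimizer $w_z$ and satisfies the RSI (Zhang and Yin, 2013):
$$\forall w\in\mathbb R^p,\quad \nabla\ell_z(w)^\top(w-w_z)\ge\alpha\|w-w_z\|^2;$$
3. some minimizer $w_\star$ of $f$ satisfies $\ell_z(w_\star)\le\varepsilon$ for all $z$.

We write $\kappa=\beta/\alpha\ge1$.

**Queries.** A query $(z,w)$ returns $\ell_z(w)$ and $\nabla\ell_z(w)$. A *$K$-query algorithm* makes at most $K$ queries to each sample and then outputs a point $\hat w$. It may be randomized, it may know $\alpha,\beta,\varepsilon$, and it may choose samples and points by any measurable adaptive rule.

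### 2.2 The ALI-G Algorithm

Given a maximal learning-rate $\eta>0$, a constant $\delta\ge0$ and samples $z_0,z_1,\dots$, ALI-G performs
$$w_{t+1}=w_t-\gamma_t\nabla\ell_{z_t}(w_t),\qquad \gamma_t=\min\left\{\frac{\ell_{z_t}(w_t)}{\|\nabla\ell_{z_t}(w_t)\|^2+\delta},\ \eta\right\}.$$
If the denominator is zero, we set $\gamma_t=\eta$.

### 2.3 An Algorithm That Re-Uses Samples

An extragradient step on $\ell_z$ (Korpelevich, 1976) uses two queries. It maps $w$ to $w^+$, where
$$w'=w-\tfrac1{2\beta}\nabla\ell_z(w),\qquad w^+=w-\tfrac1{2\beta}\nabla\ell_z(w').$$
For $K\ge2$, let $A_z(w)$ be the result of $\lfloor K/2\rfloor$ such steps started at $w$. We consider the averaged update
$$w_{t+1}=\tfrac12\big(w_t+A_{z_t}(w_t)\big).\tag{1}$$
One sweep of (1) through the data is a $K$-query algorithm.

## 3 Analysis

### 3.1 Convergence with a Tolerance

The non-convex theorem of Berrada et al. assumes $\frac1{2\beta}\le\eta\le\frac{2\alpha}{\beta^2}$, which forces $\kappa\le4$. Its variant for small $\eta$ gives convergence only for $\kappa<4$. Our first result allows any $\kappa$ and any $\varepsilon$.

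**Theorem 1 (ALI-G).** *Let $0<\eta<2\alpha/\beta^2$. Set $\mu=2\alpha-\eta\beta^2$ and $\underline\gamma=\min\{\eta,\frac1{4\beta}\}$. On every $(\alpha,\beta,\varepsilon)$-problem and for every sequence of samples, ALI-G satisfies*
$$f(w_T)-f_\star\le\frac\beta2e^{-\mu\underline\gamma T/4}\|w_0-w_\star\|^2+\Big(2\kappa+\frac{8\alpha^2}{\mu^2}\kappa^3\Big)\varepsilon+\frac\delta\alpha .$$
*In particular, if $\kappa\ge4$, $\eta=\alpha/\beta^2$ and $\delta=0$, then*
$$f(w_T)-f_\star\le\frac\beta2e^{-T/(4\kappa^2)}\|w_0-w_\star\|^2+10\kappa^3\varepsilon.\tag{2}$$

Re-using samples improves both terms.

**Theorem 2 (Sample Re-Use).** *Let $K\ge2$ and $\theta=K/(K+9\kappa)$. On every $(\alpha,\beta,\varepsilon)$-problem and for every sequence of samples, update (1) satisfies*
$$f(w_T)-f_\star\le\frac\beta2e^{-\theta T/4}\|w_0-w_\star\|^2+\Big(6\kappa+\frac{54\kappa^2}K\Big)\varepsilon .$$

### 3.2 The Error Floor

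Our main result shows that both floors are optimal. Define
$$\Phi_1=\kappa^3,\qquad \Phi_K=\kappa+\kappa^2/K\quad(K\ge2).$$

**Theorem 3 (Optimal Floor).** *There are universal constants $c,C,\kappa_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $\varepsilon>0$, $K\ge1$, $N\ge2$ and $p\ge C\kappa^2\log(NK)$. For every $K$-query algorithm, there is an $(\alpha,\beta,\varepsilon)$-problem with $N$ samples on $\mathbb R^p$ such that $\|w_\star\|\le C\kappa\sqrt{\varepsilon/\alpha}$ and*
$$\mathbb P\big(f(\hat w)-f_\star\ge c\,\Phi_K\,\varepsilon\big)\ge\tfrac34 .$$

**Interpretation.** The tolerance allows $w_z$ to lie at distance $\rho=\sqrt{2\varepsilon/\alpha}$ from $w_\star$. At distance $R$ from $w_\star$, a sample gradient can have norm of order $\beta R$ and be orthogonal to $w-w_\star$. Displacing $w_z$ against this gradient contributes about $\beta R\rho$ to the left side of the RSI. This covers the required $\alpha R^2$ up to $R\approx\kappa\rho$. At that distance the gradients can therefore hide the solution, while the objective is still of order $\beta R^2\approx\kappa^3\varepsilon$.

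With $K\ge2$ queries, the algorithm can follow a gradient and evaluate the same loss again. The hard losses then contain a chain of $K$ steps of length about $\rho/\sqrt K$. The chain contributes $\beta\rho^2/K$ to the RSI, which gives $\beta R^2\approx\kappa^2\varepsilon/K$.

**Independent Sampling.** When $N\ge4T^2$, a sequence of $T$ uniform independent samples has no repetition with probability at least $7/8$. The bound $\Omega(\kappa^3\varepsilon)$ therefore applies to $T$ steps of ALI-G with independent sampling, in dimension $O(\kappa^2\log(2T))$. It holds for every choice of $\eta$, $\delta$ and momentum.

The cubic dependence is already visible in the landscape of a very small problem.

**Proposition 1 (Two Samples in the Plane).** *For $\kappa\ge\kappa_0$ and $\varepsilon>0$, there is an $(\alpha,\beta,\varepsilon)$-problem with $N=p=2$ in which $f$ has a strict local minimum of value at least $f_\star+c\kappa^3\varepsilon$.*

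### 3.3 The Convergence Rate

The first term of (2) is also necessary.

**Theorem 4 (Optimal Rate).** *There are universal constants $c,C,\kappa_0>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $R>0$ and $1\le T\le N$, and let $p$ be large enough in terms of $\kappa$ and $T$. For every $1$-query algorithm making at most $T$ queries, there is an $(\alpha,\beta,0)$-problem with $N$ samples on $\mathbb R^p$ such that $\|w_\star\|\le R$ and*
$$\mathbb P\big(f(\hat w)-f_\star\ge c\,\beta R^2e^{-CT/\kappa^2}\big)\ge\tfrac34 .$$

Suppose that $\kappa\ge\kappa_0$, $N\ge2$ and $R\ge C\kappa\sqrt{\varepsilon/\alpha}$, and that the dimension is large enough. Combining Theorems 1, 3 and 4, the minimax expected error of $1$-query algorithms over problems with $\|w_\star\|\le R$ lies between
$$c'\big(\beta R^2e^{-CN/\kappa^2}+\kappa^3\varepsilon\big)\qquad\text{and}\qquad\tfrac12\beta R^2e^{-N/(4\kappa^2)}+10\kappa^3\varepsilon,$$
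where $c'>0$ is universal. One sweep of ALI-G from the origin attains the upper bound.

With the tuning in (2), the clipping is always active, so ALI-G coincides with constant-step SGD. In this regime, no use of the loss values can improve on SGD by more than the constants in these bounds.

## 4 Related Work

**Stochastic Polyak Step-Sizes.** The closest work is Berrada et al. (2020), whose loss assumptions and tolerance we use. Loizou et al. (2021) and Gower et al. (2021) obtained further non-convex guarantees, under the Polyak–Łojasiewicz (PL) inequality or quasar-convexity with respect to a minimizer of $f$. By Proposition 1, neither condition holds throughout our class. He et al. (2025) prove tightness results for the deterministic Polyak step-size on convex functions.

**Extragradient Methods.** Vaswani et al. (2019, Theorem 4) showed that same-sample extragradient has rate $\exp(-\Omega(T/\kappa))$ under the per-sample RSI and exact interpolation. They noted that this improves on the known bound for SGD. Theorem 4 shows that it improves on every $1$-query algorithm. Theorem 2 combines their contraction argument with classical Krasnosel'skii–Mann averaging. Yoon et al. (2026) study Polyak-type extragradient methods without interpolation, for monotone operators.

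**Lower Bounds under the RSI and PL Conditions.** Guille-Escuret et al. (2022) proved that the rate $(1-\kappa^{-2})^T$ is optimal for deterministic methods under the RSI and an upper error bound. That result does not transfer to $\beta$-smooth functions, where extragradient is faster. Their shrinking sphere of candidate minimizers is a deterministic precursor of our Lemma 3. Yue et al. (2023) and Peng et al. (2026) give lower bounds on the number of queries under the PL inequality. To our knowledge, no earlier work determines the error floor caused by an interpolation tolerance under the RSI.

**Proof Techniques.** Hiding random directions in high dimension is a standard method (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). The chain in Appendix C.3 adapts the product construction of Carmon et al. (2020), and Hinder et al. (2020) built related chains for quasar-convex functions. Oracles with several queries per sample appear in Arjevani et al. (2023). The additional difficulty here is that every individual loss must satisfy the RSI while its gradients conceal the solution.

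## 5 Discussion

For large $\kappa$ and in high dimension, the non-convex analysis of ALI-G extends to approximate interpolation at a price of order $\kappa^3\varepsilon$. Lowering this price requires evaluating a sample more than once.

We have not optimized the constants, and we do not claim that the rate in Theorem 2 is optimal. Our cubic lower bound also does not cover ALI-G run for many epochs on a small data set. It would be interesting to settle that case, and to find the optimal floor in fixed dimension.

## Appendix A. Summary of Results

The lower bounds in the table assume large $\kappa$ and high dimension.

| Queries per sample | Optimal floor | Upper bound | Lower bound |
|---|---|---|---|
| $K=1$ | $\Theta(\kappa^3\varepsilon)$ | ALI-G, B.1 | C.2 |
| $2\le K\lesssim\kappa$ | $\Theta(\kappa^2\varepsilon/K)$ | Update (1), B.2 | C.3 |
| $K\gtrsim\kappa$ | $\Theta(\kappa\varepsilon)$ | Update (1), B.2 | C.4 |

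Appendix D proves the lower bound on the rate.

## Appendix B. Detailed Upper Bounds

Integrating the RSI along a segment gives $\ell_z(w)\ge\frac\alpha2\|w-w_z\|^2$. With $\rho^2=2\varepsilon/\alpha$, it follows that
$$\|w_z-w_\star\|\le\rho,\qquad\|w-w_z\|^2\ge\tfrac12\|w-w_\star\|^2-\rho^2.\tag{3}$$
Smoothness gives $\|\nabla\ell_z(w)\|\le\beta\|w-w_z\|$ and $f(w)-f_\star\le\frac\beta2\|w-w_\star\|^2$. It also gives $\|\nabla\ell_z(w)\|^2\le2\beta\ell_z(w)$, because $\ell_z$ is non-negative at $w-\nabla\ell_z(w)/\beta$.

In both proofs below, $z=z_t$, $x_t=w_t-w_\star$ and $y=w_t-w_z$.

### B.1 Proof of Theorem 1

Let $g=\nabla\ell_z(w_t)$. Using the RSI, (3) and $\gamma_t\le\eta$, we obtain
$$\begin{aligned}
\|x_{t+1}\|^2&=\|x_t\|^2-2\gamma_tg^\top y-2\gamma_tg^\top(w_z-w_\star)+\gamma_t^2\|g\|^2\\
&\le\|x_t\|^2-\gamma_t\mu\|y\|^2+2\gamma_t\beta\rho\|y\|\\
&\le\|x_t\|^2-\tfrac12\gamma_t\mu\|y\|^2+2\gamma_t\beta^2\rho^2/\mu .
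\end{aligned}$$
Set $S=2\rho^2+8\beta^2\rho^2/\mu^2+2\delta/(\alpha\beta)$. Applying (3) again gives
$$\|x_{t+1}\|^2-S\le(1-\gamma_t\mu/4)\,(\|x_t\|^2-S).$$
The factor $1-\gamma_t\mu/4$ is positive, since $\gamma_t\mu\le\eta(2\alpha-\eta\beta^2)\le\kappa^{-2}$.

If $\|x_t\|^2\le S$, then $\|x_{t+1}\|^2\le S$. Otherwise (3) gives $\|y\|^2>\delta/(\alpha\beta)$, so $\delta<2\beta\ell_z(w_t)$. Hence $\|g\|^2+\delta\le4\beta\ell_z(w_t)$ and $\gamma_t\ge\underline\gamma$.

In both cases, the positive part of $\|x_t\|^2-S$ contracts by the factor $1-\underline\gamma\mu/4$. Therefore $\|x_T\|^2\le e^{-\underline\gamma\mu T/4}\|x_0\|^2+S$. Multiplying by $\beta/2$ proves the theorem. ∎

### B.2 Proof of Theorem 2

Consider one extragradient step, with $g=\nabla\ell_z(w)$ and $g'=\nabla\ell_z(w')$. Expanding the square gives
$$\begin{aligned}
\|w^+-w_z\|^2&=\|w-w_z\|^2-\tfrac1\beta g'^\top(w'-w_z)+\tfrac1{4\beta^2}\|g'-g\|^2-\|w'-w\|^2\\
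&\le\|w-w_z\|^2-\tfrac1\kappa\|w'-w_z\|^2-\tfrac34\|w'-w\|^2\\
&\le\big(1-\tfrac1{3\kappa}\big)\|w-w_z\|^2 .
\end{aligned}$$
The last line uses the triangle inequality, Cauchy–Schwarz and $\kappa+\frac43\le3\kappa$. Since $\lfloor K/2\rfloor\ge K/3$, we have
$$\big(1-\tfrac1{3\kappa}\big)^{\lfloor K/2\rfloor}\le\big(1+\tfrac K{9\kappa}\big)^{-1}=1-\theta .$$

Let $\Delta=w_t-A_z(w_t)$. Then $\|y-\Delta\|^2\le(1-\theta)\|y\|^2$, that is, $2\Delta^\top y\ge\|\Delta\|^2+\theta\|y\|^2$. By (3),
$$\begin{aligned}
\|x_{t+1}\|^2&=\|x_t\|^2-\Delta^\top x_t+\tfrac14\|\Delta\|^2\\
&\le\|x_t\|^2-\tfrac\theta2\|y\|^2-\tfrac14\|\Delta\|^2+\rho\|\Delta\|\\
&\le\big(1-\tfrac\theta4\big)\|x_t\|^2+\tfrac32\rho^2 .
\end{aligned}$$
Thus $\|x_T\|^2\le e^{-\theta T/4}\|x_0\|^2+6\rho^2/\theta$. Multiplying by $\beta/2$ proves the theorem. ∎

## Appendix C. Detailed Lower Bounds on the Floor

### C.1 Common Tools

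**Normalization.** Each construction has a parameter $L$, which is larger than a universal constant. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. In particular, they do not depend on $p$, $N$ or $K$.

We build $(\frac12,C_1L,\varepsilon_0)$-problems, with $C_1$ universal. Take $L=\kappa/(2C_1)$ and replace each loss by
$$w\mapsto2\alpha r^2\,\ell_z(w/r).\tag{4}$$
The result is an $(\alpha,\beta,2\alpha r^2\varepsilon_0)$-problem. This rescaling preserves the ratio of error to tolerance.

**Reference Runs.** We draw the problem at random, independently of the algorithm's seed. A failure probability of $3/4$ for the random problem implies the same for some fixed problem.

We also run the algorithm against a simpler *reference oracle*. If the two oracles agree at every query of the reference run, then the two runs coincide, by induction. To show agreement, we use the spherical cap bound (Ball, 1997, Lemma 2.2). For $u$ uniform on the unit sphere of $\mathbb R^d$, a fixed $x\ne0$ and $\tau>0$, it states that
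$$\mathbb P(|u^\top x|\ge\tau)\le2\exp\big(-d\tau^2/(2\|x\|^2)\big).\tag{5}$$

**Notation.** Fix infinitely differentiable functions $\chi,b:\mathbb R\to[0,1]$ such that:

- $\chi$ is non-decreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$;
- $b$ equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

Let $B=\{w:\|w\|<5\}$. Write $D_zF(w)=\nabla F(w)^\top(w-w_z)$.

Define $G(t,s)=\chi(t)(25+s/t)$, with $G=0$ for $t\le\frac14$. This function is infinitely differentiable. For $|s|\le6$, it satisfies
$$G\ge\chi(t),\qquad t\,\partial_tG+s\,\partial_sG=t\chi'(t)(25+s/t)\ge0,\qquad\partial_sG=\chi(t)/t\ge0.\tag{6}$$

The first lemma makes distant queries uninformative. For $M\ge1$, set $\zeta(w)=\chi(\|w\|-4)$ and
$$W[F]=(1-\zeta)F+\zeta\,\big(M+\tfrac12\|w\|^2\big).$$
This function equals $F$ for $\|w\|\le\frac{17}4$, and it equals $M+\frac12\|w\|^2$ for $\|w\|\ge\frac92$.

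**Lemma 1.** *Let $\|e\|\le2$. Let $F$ be continuously differentiable on $B$, with $F(e)=0$ and $\nabla F(w)^\top(w-e)\ge\frac12\|w-e\|^2$. On the shell $4<\|w\|<5$, suppose that $F$, $\|\nabla F\|$ and the local Lipschitz constant of $\nabla F$ are at most $M$. Then:*

1. *$W[F]\ge F$ on $B$;*
2. *$W[F]$ is non-negative and satisfies the RSI on $\mathbb R^p$, with minimizer $e$ and constant $\frac12$;*
3. *$\nabla W[F]$ is locally $O(M)$-Lipschitz on $\{\|w\|>4\}$.*

*Proof.* Integrating from $e$ shows that $F\ge0$ on $B$. The first claim follows from $F\le M$ on the shell. Next,
$$\nabla W[F]=(1-\zeta)\nabla F+\zeta w+\big(M+\tfrac12\|w\|^2-F\big)\nabla\zeta .$$
The last term is a non-negative multiple of $w$, and it vanishes off the shell. For $\|w\|\ge4$,
$$w^\top(w-e)=\tfrac12\|w-e\|^2+\tfrac12(\|w\|^2-\|e\|^2)\ge\tfrac12\|w-e\|^2 .$$
This proves the RSI, and non-negativity follows by integrating from $e$. The third claim follows from the product rule, since the first two derivatives of $\zeta$ are $O(1)$. ∎

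**Lemma 2.** *Write $w=(x,y)$. Let $w_z=(u,y_z)$, with $\|u\|=1$ and $\|y_z\|\le\nu\le1$. Suppose that each $F_z$ is $O(L)$-smooth on $B$ and satisfies, on $B$:*

1. *$D_zF_z\ge\|w-w_z\|^2$;*
2. *$F_z=\frac12\|w-w_z\|^2$ whenever $x=u$;*
3. *$F_z\ge L-1$ whenever $u^\top x\le\frac12$.*

*Let $M$ be a sufficiently large universal multiple of $L$. Then the losses $\ell_z=W[F_z]$ form a $(\frac12,O(L),2\nu^2)$-problem with $\|w_\star\|\le2$. Moreover, $f(w)-f_\star\ge L/2$ whenever $w\notin B$ or $u^\top x\le\frac12$.*

*Proof.* Conditions 1 and 2 give $F_z(w_z)=0$ and $F_z\ge\frac12\|w-w_z\|^2$ on $B$. Hence $\nabla F_z(w_z)=0$, and smoothness bounds $F_z$ and $\|\nabla F_z\|$ by $O(L)$ on $B$. Lemma 1 now gives non-negativity, smoothness and the RSI.

Let $\bar w$ be the mean of the $w_z$. Its first block is $u$, so $\ell_z(\bar w)=\frac12\|\bar w-w_z\|^2\le2\nu^2$. On $B$,
$$f(w)\ge\frac1{2N}\sum_z\|w-w_z\|^2\ge f(\bar w).$$
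Outside $B$, we have $f\ge M\ge L$. Thus $\bar w$ minimizes $f$, and $f_\star\le2$. The last claim follows from condition 3 and $\ell_z\ge F_z$. ∎

In C.2 and C.3, both blocks of $w=(x,y)$ have dimension at least $d=\lfloor p/2\rfloor$. The vector $u$ is uniform on the unit sphere of the first block, and $q=u^\top x$.

### C.2 One Query per Sample

**Construction.** Draw independent uniform unit vectors $v_z$ in the second block. Let $\sigma=C_0/L\le1$, where the universal constant $C_0\ge1$ is chosen below. Set $w_z=(u,-\sigma v_z)$ and $s=v_z^\top y$. Define
$$F_z(w)=\tfrac12\|w-w_z\|^2+L\,G(1-q,s)+H(q,s),$$
where
$$H(q,s)=b(Lq)\,b(Ls)\Big(q-\frac{Lsq}{1-q}\Big).$$
The role of $H$ is to cancel all dependence on $u$ near $q=s=0$.

**Validity.** We have $H(q,s)=L^{-1}\tilde H(Lq,Ls)$, with
$$\tilde H(Q,S)=b(Q)b(S)\Big(Q-\frac{SQ}{1-Q/L}\Big).$$
The function $\tilde H$ and its first two derivatives are bounded uniformly over $L\ge4$. Therefore
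$$|H|=O(1/L),\qquad\|\nabla H\|=O(1),\qquad\|\nabla^2H\|=O(L),$$
with constants independent of $C_0$. In particular, $F_z$ is $O(L)$-smooth on $B$.

Let $t=1-q$. Then $D_zt=t$ and $D_zs=s+\sigma$, so (6) gives
$$D_zF_z\ge\|w-w_z\|^2+C_0\,\chi(t)/t+D_zH .$$
On the support of $H$, we have $t\in[\frac12,\frac32]$ and hence $\chi(t)/t\ge\frac23$. On $B$, we have $|D_zH|\le7\|\nabla H\|=O(1)$. A large enough $C_0$ therefore gives condition 1 of Lemma 2.

Condition 2 holds because $G$ and $H$ vanish when $q=1$. Condition 3 follows from (6) and $|H|\le1$. Lemma 2 thus applies, with tolerance $\varepsilon_0=2C_0^2/L^2$.

**Hardness.** On the open set where $|q|<1/L$ and $|s|<1/L$, direct substitution gives
$$F_z=F_z^0:=\tfrac12\|x\|^2+\tfrac12+\tfrac12\|y+\sigma v_z\|^2+L(25+s).\tag{7}$$
This expression does not involve $u$. Let the reference oracle answer with $W[F_z^0]$.

The whole reference run is independent of $u$. Moreover, the query to sample $z$, if there is one, is chosen independently of $v_z$. By (5) and a union bound, the following hold except with probability $2(2N+1)e^{-d/(50L^2)}$:

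- every query in $B$ has $|q|<1/L$ and $|s|<1/L$;
- the output, if it lies in $B$, has $|q|<1/L$.

For $p\ge C\kappa^2\log N$, the exceptional probability is at most $1/4$. Outside that event, the two runs coincide and the error is at least $L/2=\Omega(L^3\varepsilon_0)$.

**Proof of Proposition 1.** Use one-dimensional blocks, with $u=1$, $v_1=1$ and $v_2=-1$. By (7), near the origin,
$$f(w)=\tfrac12\|w\|^2+25L+\tfrac12(1+\sigma^2).$$
The origin is thus a strict local minimizer, with error $\Omega(L^3\varepsilon_0)$. Rescaling by (4) concludes the proof. ∎

### C.3 A Moderate Number of Queries per Sample

**The Chain.** Fix infinitely differentiable, non-decreasing functions $\varphi,\psi:\mathbb R\to[0,1]$ such that:

- $\varphi=0$ on $(-\infty,1]$ and $\varphi=1$ on $[2,\infty)$;
- $\psi=0$ on $(-\infty,-3]$, $\psi=1$ on $[3,\infty)$ and $\psi'>0$ on $(-3,3)$.

With the convention $s_0=3$, define
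$$h(s_1,\dots,s_K)=\sum_{k=1}^K\Big[1-\varphi(s_{k-1})\psi(s_k)+\tfrac12\min\{s_k+1,0\}^2\Big].$$
The function $h$ is non-negative and vanishes at $(3,\dots,3)$. It is $O(1)$-smooth, because each variable appears in at most two summands. Its partial derivatives are
$$\partial_kh=-\varphi(s_{k-1})\psi'(s_k)-\varphi'(s_k)\psi(s_{k+1})+\min\{s_k+1,0\},$$
where the middle term is absent for $k=K$. Each partial derivative is non-positive, and it is zero when $s_k\ge3$. Hence $(s_k-3)\partial_kh\ge0$ for all $k$.

Suppose that some $s_k\le2$, and take the first such $k$. Then $\varphi(s_{k-1})=1$, so $-\partial_kh\ge c_1:=\min\{1,\min_{[-2,2]}\psi'\}>0$. We conclude that
$$\sum_{k=1}^K(s_k-3)\,\partial_kh\ \ge\ c_1\,\mathbf 1\{\min_ks_k\le2\}.\tag{8}$$

**Construction.** Let $\sigma^2=C_2/L$, where the universal constant $C_2\ge1$ is chosen below. Assume that $K\le L/(9C_2)$, that is, $9K\sigma^2\le1$.

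For each $z$, independently draw a uniformly random orthonormal family $v_{z,1},\dots,v_{z,K}$ in the second block. Set
$$s_k=v_{z,k}^\top y/\sigma,\qquad w_z=\Big(u,\ 3\sigma\sum_kv_{z,k}\Big).$$
Define
$$F_z(w)=\tfrac12\|w-w_z\|^2+\chi(1-q)\big(L+C_2h(s)+E(s)\big)+H,$$
where now
$$E(s)=3\sigma^2\sum_kb(s_k)s_k,\qquad H=b(4q)\,b(s_K)\,q .$$

**Validity.** As a function of $y$, the term $C_2h$ is $O(L)$-smooth. It vanishes at $w_z$ together with its gradient, so both are $O(L)$ on $B$. We have $|E|\le1$, and the first two derivatives of $E$ in $y$ are $O(1)$. Finally, $H$ is $O(\sigma^{-2})$-smooth. Hence $F_z$ is $O(L)$-smooth on $B$.

We have $D_zq=q-1$ and $D_zs_k=s_k-3$. In particular, $D_z[\chi(1-q)]=(1-q)\chi'(1-q)\ge0$, which gives
$$D_zF_z\ge\|w-w_z\|^2+\chi(1-q)\,(C_2D_zh+D_zE)+D_zH .$$
We distinguish two cases.

- If all $s_k>2$, then $D_zE=D_zH=0$ and $D_zh\ge0$.
- Otherwise, (8) gives $D_zh\ge c_1$. We also have $|D_zE|=O(K\sigma^2)=O(1)$ and $|D_zH|=O(1)$, with constants independent of $C_2$. Moreover, $\chi(1-q)=1$ on the support of $H$.

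A large enough $C_2$ therefore gives condition 1 of Lemma 2. Condition 2 holds because $\chi(0)=b(4)=0$. For condition 3, note that $|E|\le6K\sigma^2\le\frac23$. In addition, $\frac12\|x-u\|^2+H\ge\frac12(1-q)^2+\min\{q,0\}\ge0$. Lemma 2 thus applies, with tolerance $\varepsilon_0=18C_2K/L$.

**Hardness.** We can expand
$$\tfrac12\|w-w_z\|^2=\tfrac12\|w\|^2-q-3\sigma^2\sum_ks_k+\tfrac12(1+9K\sigma^2).$$
Fix $k\le K$. On the open set where $|q|<\frac14$ and $|s_j|<1$ for all $j\ge k$, the function $F_z$ therefore equals
$$F_z^k:=\tfrac12\|w\|^2+\tfrac12(1+9K\sigma^2)+L+C_2h(s_1,\dots,s_k,0,\dots,0)+3\sigma^2\sum_{j<k}(b(s_j)-1)s_j .$$
This expression involves only $v_{z,1},\dots,v_{z,k}$. Let the reference oracle answer the $k$-th query to sample $z$ with $W[F_z^k]$.

The reference run is independent of $u$. Its $k$-th query to $z$ is determined by the seed, the vectors of the other samples, and $v_{z,1},\dots,v_{z,k-1}$. Conditionally on these, each $v_{z,j}$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-K$.

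We apply (5) to the queries in $B$ and to the output. Except with probability
$$2NK^2e^{-(d-K)\sigma^2/50}+2(NK+1)e^{-d/800},$$
the two runs coincide, and the output lies outside $B$ or has $|q|<\frac14$. This probability is at most $1/4$ for $p\ge C\kappa^2\log(NK)$. The error is then at least $L/2=\Omega(L^2\varepsilon_0/K)$.

### C.4 Any Number of Queries per Sample

**Construction.** Write $w=(x,y)\in\mathbb R^{p-1}\times\mathbb R$, and draw a uniform unit vector $u\in\mathbb R^{p-1}$. Let $w_z=(0,1)$ for $\lfloor N/2\rfloor$ samples and $w_z=(0,-1)$ for the others. Each group contains at least a third of the samples. Define $\ell_z(w_z)=0$ and, elsewhere,
$$\ell_z(w)=\|w-w_z\|^2\left(\frac12+L-L\,\chi\Big(\frac{u^\top x}{\|w-w_z\|}\Big)\right).$$

**Validity.** This function is positively homogeneous of degree two in $w-w_z$. Euler's identity gives $D_z\ell_z=2\ell_z\ge\|w-w_z\|^2$. Its Hessian is $O(L)$ on the unit sphere around $w_z$, and hence everywhere except at $w_z$, where the gradient is continuous. Thus $\ell_z$ is $O(L)$-smooth.

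At $(u,0)$, the argument of $\chi$ is $1/\sqrt2$, so every loss equals $1$. Hence $f_\star\le1$. Any minimizer of $f$ therefore satisfies $\ell_z(w_\star)\le3=:\varepsilon_0$ for all $z$, and $\|w_\star\|\le4$.

**Hardness.** Suppose that $x=0$ or $|u^\top x|<\|x\|/4$. Then $\ell_z$ has the same value and gradient at $w$ as $(L+\frac12)\|w-w_z\|^2$. At such a point,
$$f(w)\ge\tfrac L3\big((y-1)^2+(y+1)^2\big)\ge\tfrac23L .$$
Let the reference oracle answer with these quadratics, which do not involve $u$. By (5), all queries and the output satisfy the condition above, except with probability $2(NK+1)e^{-(p-1)/32}\le\frac14$. The error is then at least $\frac23L-1=\Omega(L\varepsilon_0)$.

### C.5 Proof of Theorem 3

We choose the construction according to $K$.

- For $K=1$, use C.2.
- For $2\le K\le L/(9C_2)$, use C.3. Here $L^2/K=\Omega(L+L^2/K)$.
- For $K>L/(9C_2)$, use C.4. Here $L=\Omega(L+L^2/K)$.

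Since $L=\kappa/(2C_1)$, the ratio of error to tolerance is $\Omega(\Phi_K)$ in each case. Apply (4) with $2\alpha r^2\varepsilon_0=\varepsilon$. Before rescaling, all three constructions have $\varepsilon_0\ge L^{-2}$ and $\|w_\star\|\le4$. After rescaling, $\|w_\star\|\le4r=O(\kappa\sqrt{\varepsilon/\alpha})$. ∎

## Appendix D. Detailed Lower Bound on the Rate

When $\varepsilon=0$, every non-zero gradient is correlated with the direction of the solution. We first show that a correlation of order $1/L$ takes $\Omega(L^2)$ samples to exploit. We then repeat this difficulty at geometrically decreasing scales.

### D.1 Estimating a Hidden Direction

**Lemma 3.** *Let $u,v_1,\dots,v_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, with $d\ge4n$. Let $a:\mathbb R^2\to[-\tau,\tau]$ be measurable, with $\tau\le\frac14$. In round $i$, a player adaptively chooses $x_i$ with $\|x_i\|\le5$ and observes*
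$$q_i=u^\top x_i,\qquad s_i=v_i^\top(x_i-u),\qquad g_i=v_i+a(q_i,s_i)\,u .$$
*Then $\mathbb E\max_{i\le n}q_i^2\le200\,n\tau^2+O(n^2/d)$.*

*Proof.* We may fix the player's seed and also reveal $u^\top g_i$. Split each round into two steps. The first reveals $(x_i,q_i)$, and the second reveals $(g_i,s_i,u^\top g_i)$. Let $V$ be the span of the vectors revealed so far. The projection $P_Vu$ is determined by the observations.

We claim that, given the observations, $u-P_Vu$ is uniform on a centered sphere in $V^\perp$. This holds initially. The first step preserves it, because that step conditions on one linear measurement of $u$.

Before the second step, we have $x_i\in V$. The conditional law of $(u,v_i)$ is invariant under the group of orthogonal maps that fix $V$ pointwise. Such a map $U$ sends $(u,g_i)$ to $(Uu,Ug_i)$, and it leaves $s_i$ and $u^\top g_i$ unchanged. We may therefore apply an independent Haar-distributed $U$ from this group without changing the law.

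Given $(u,v_i)$ and $Ug_i$, the component of $Uu$ orthogonal to $V+\operatorname{span}(Ug_i)$ is uniform on a centered sphere. The radius of that sphere is determined by the observations. This proves the claim.

Write $\perp$ for projection onto $V^\perp$. Adding a vector $h\notin V$ increases $\|P_Vu\|^2$ by $(u_\perp^\top h_\perp)^2/\|h_\perp\|^2$. There are three cases.

- For $h=x_i$, the claim bounds the expected increase by $1/(d-2n)$.
- For $h=g_i$ with $\|(v_i)_\perp\|\ge\frac34$, we have $\|h_\perp\|\ge\frac12$. The increase is at most $8\tau^2+8(u_\perp^\top v_i)^2$. Since $v_i$ is independent of $(u,V)$, this has mean at most $8\tau^2+8/d$.
- For $h=g_i$ with $\|(v_i)_\perp\|<\frac34$, the increase is at most $1$. This case has probability $O(n/d)$, because $\mathbb E\|P_Vv_i\|^2\le2n/d$.

After $n$ rounds, $\mathbb E\|P_Vu\|^2\le8n\tau^2+O(n^2/d)$. Since $q_i^2\le25\|P_Vu\|^2$ for all $i$, the lemma follows. ∎

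### D.2 Proof of Theorem 4

**Construction.** Let $n=\lfloor L^2/10^6\rfloor\ge1$, $J=\lceil2T/n\rceil$ and $\lambda=\frac1{20}$. Split $\mathbb R^p$ into $J$ orthogonal blocks, each of dimension at least $d$. In block $j$, draw uniform unit vectors $u_j$ and $v_{1,j},\dots,v_{N,j}$. All these vectors are independent.

Start from $\ell_z^{J+1}(w)=\frac12\|w\|^2$ and $e_{J+1}=0$. For $j=J,\dots,1$, define
$$F_z^j(w)=\lambda^2\,\ell_z^{j+1}\Big(\frac{w-u_j}\lambda\Big)+L\,G\big(1-u_j^\top w,\ v_{z,j}^\top(w-u_j)\big),$$
$$\ell_z^j=W[F_z^j],\qquad e_j=u_j+\lambda e_{j+1}.$$
The losses are $\ell_z=\ell_z^1$. Note that $\|e_j\|\le2$.

**Validity.** We show by backward induction that $\ell_z^j$ vanishes at $e_j$, satisfies the RSI around $e_j$ with constant $\frac12$, and is $O(L)$-smooth uniformly in $j$.

The first term of $F_z^j$ vanishes at $e_j$ and satisfies this RSI, by induction. Both arguments of $G$ are affine in $w$. They vanish at $e_j$, because $e_{j+1}$ is orthogonal to block $j$. By (6), adding the second term preserves the RSI on $B$.

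Two overlapping regions cover $B$.

- Where $\|w-u_j\|<\frac14$, the second term vanishes. There $\ell_z^j$ is a rescaled copy of $\ell_z^{j+1}$, with the same smoothness constant.
- Where $\|w-u_j\|>\frac9{40}$, the first term equals $\frac12\|w-u_j\|^2+m_j$. Here $m_j=\lambda^2M$ for $j<J$, and $m_J=0$. Thus $F_z^j\le\lambda^2M+O(L)$, and its first two derivatives are $O(L)$.

A single choice of $M$, with $L\le M=O(L)$, therefore satisfies Lemma 1 at every level. The smoothness constants do not accumulate across levels. We obtain a $(\frac12,O(L),0)$-problem with $w_\star=e_1$.

**Levels.** For a point $w$, set $\xi_1=w$ and $\xi_{j+1}=(\xi_j-u_j)/\lambda$. We say that $w$ *reaches* level $j$ if $\|\xi_j\|<5$. We say that it *passes* level $j$ if, in addition, $u_j^\top\xi_j>\frac12$. A point that reaches level $j+1$ has $\|\xi_j-u_j\|<\frac14$, so it passes level $j$. We use three facts.

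(a) If $w$ does not reach level $j$, the answer at $w$ does not depend on the vectors of block $j$. Indeed, $\xi_j$ depends only on $w$ and $u_1,\dots,u_{j-1}$, and $\ell_z^j=M+\frac12\|\cdot\|^2$ near $\xi_j$.

(b) Suppose that $w$ reaches level $j$ without passing it. Then $\ell_z(w)=\lambda^{2(j-1)}W[F_z^j](\xi_j)$ near $w$. Put $q=u_j^\top\xi_j$, $t=1-q\in[\frac12,6]$ and $s=v_{z,j}^\top(\xi_j-u_j)$. We have
$$F_z^j(\xi_j)=\tfrac12\|\xi_j\|^2-q+\tfrac12+m_j+L(25+s/t),$$
$$\nabla F_z^j(\xi_j)=\xi_j+\frac Lt\Big(v_{z,j}+\Big(\frac st-\frac tL\Big)u_j\Big).$$
If $|s|\le1/L$, then $|s/t-t/L|\le8/L$.

(c) If $w$ does not pass level $J$, then $f(w)\ge L\lambda^{2(J-1)}$. To see this, let $j$ be the first level that $w$ does not pass. Then $\ell_z^j(\xi_j)\ge L$, by (6) or by $M\ge L$. For each $i<j$, we also have $\ell_z^i(\xi_i)\ge F_z^i(\xi_i)\ge\lambda^2\ell_z^{i+1}(\xi_{i+1})$.

**The Cost of One Level.** Treat the output as a last query, made to an additional fictitious sample. Let $\mathcal E_j$ be the event that one of the first $n$ queries that reach level $j$ also passes it. We show that $\mathbb P(\mathcal E_j)\le\frac18$ for large $d$.

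Condition on the seed and on all vectors outside block $j$. Apply Lemma 3 in block $j$ with $\tau=8/L$. Take $a(q,s)$ to be $s/t-t/L$ truncated to $[-\tau,\tau]$ when $t=1-q\ge\frac12$, and zero otherwise.

The player simulates the algorithm. A query that does not reach level $j$ is answered using (a). For a query that reaches level $j$, the player submits the projection of $\xi_j$ onto block $j$ and answers using (b).

Each sample is queried at most once, so each round uses a fresh independent vector $v_{z,j}$. The simulation is exact until the first round with $q_i>\frac12$ or $|s_i|>1/L$. On $\mathcal E_j$, such a round occurs among the first $n$. Since $\mathbb Es_i^2\le36/d$, Lemma 3 and Markov's inequality give
$$\mathbb P(\mathcal E_j)\le800\,n\Big(\frac8L\Big)^2+O\Big(\frac{n^2+nL^2}d\Big).$$
The first term is at most $0.0512$. The sum is therefore at most $\frac18$ for large $d$.

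**Conclusion.** Suppose that the output passes level $J$, and hence every level. For each $j$ at which $\mathcal E_j$ fails, at least $n$ of the algorithm's queries reach level $j$ without passing it. A query can do this for at most one level. Thus at most $T/n\le J/2$ of the events fail, so at least $J/2$ of them occur.

The expected number of events that occur is at most $J/8$. By Markov's inequality, the output passes level $J$ with probability at most $\frac14$. By (c), with probability at least $\frac34$,
$$f(\hat w)-f_\star\ge L\cdot400^{-(J-1)}\ge L\cdot400^{-2T/n}.$$
Finally, apply (4) with $r=R/2$. Then $\|w_\star\|\le R$, and the error is multiplied by $\alpha R^2/2$. Since $L=\Theta(\kappa)$ and $n=\Theta(\kappa^2)$, the error is at least $c\beta R^2e^{-CT/\kappa^2}$. ∎
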